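# A Sample–Time Tradeoff for Extreme Classification: Conditional and Black-Box Lower Bounds for Arbitrary Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative sampling from a learned adversary makes the cost of a gradient step logarithmic in the number of classes $C$. We ask whether any method can turn such cheap steps into a guarantee of cheap training. Consider a learner that uses $N$ examples, trains in time $T$, and returns a predictor of any form and size whose scores take time $Q$ to evaluate. We prove three statements. (i) Assume an unbalanced form of the Hitting Set conjecture. Then no learner with $N(T+CQ)\le C^{3-\delta}/\varepsilon^2$ reaches excess log loss $\varepsilon$ on all linear softmax models and all feature distributions. Here $\varepsilon$ is a small constant or inverse polynomial, and the dimension is an arbitrarily small power of $C$. (ii) Under the same assumption, a learner with the sample efficiency of maximum likelihood must therefore spend almost $C$ time per training example or almost $N$ time per prediction. (iii) When inputs can be read only one class at a time, $NT\ge C^{3-\delta}$ holds unconditionally, even for a single prediction. In this model $T$ counts reads, and the dimension, the weights and $1/\varepsilon$ are arbitrarily small powers of $C$.

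## 1 Introduction

Applications in retrieval, advertising and language modeling call for classifiers over very many classes. A linear softmax model with $C$ classes can be learned to excess log loss $\varepsilon$ from roughly $C/\varepsilon$ examples, up to factors that depend on the dimension and the size of the weights. But each example contributes $C$ terms to the likelihood, so training takes time roughly $C^2/\varepsilon$. Much of the work on extreme classification tries to remove the second factor of $C$.

Bamler & Mandt (2020) proposed to draw negative labels from a decision tree that imitates the data, and to add the tree's log likelihood to the learned scores at test time. A step of their method takes time logarithmic in $C$. They proved that, in the nonparametric limit, a perfect imitation maximizes the signal-to-noise ratio of the gradient. This leaves open whether their method, or any other, can guarantee a total training time close to the number of examples that are statistically necessary.

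Two features of their method make the question hard. First, the final predictor combines a tree with a linear model, so it is not a linear softmax. A lower bound for fitting linear weights does not apply to it. Second, the goal is test performance. Lower bounds for exact gradients or high-precision optimization do not apply either. A satisfactory answer must allow any predictor, including one that stores the whole training set.

In this paper, we give such an answer. We show that an accurate learner can be used to find adversarial samples, whether or not it looks for them itself. An example on which class $y$ is a plausible wrong label must have a small influence on the learned score of $y$. By rerunning the learner on correlated training sets, we detect these influences for all classes at once. A learner that is too fast would then beat exhaustive search for a standard worst-case problem.

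This argument charges the learner for its predictions. It leaves room for methods that postpone their work until the test input arrives. We treat such methods separately, in a black-box model, and find the same tradeoff.

The paper is organized around these contributions:

1. We set up a cost model that restricts neither the form nor the size of the predictor (Section 2).
2. We turn any learner into a procedure that finds adversarial samples (Section 3).
3. We prove two lower bounds of the form $NT\gtrsim C^3$ (Section 4). The first concerns running time, includes a charge for predictions, and rests on a worst-case complexity assumption. The second is unconditional and concerns black-box access.
4. We derive consequences for negative sampling and identify where the bounds are tight (Section 5).

Section 6 covers related work, and Section 7 states what remains open.

## 2 The Cost of a Softmax Approximation

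### 2.1 Learners with Arbitrary Predictors

**Softmax Classification (Notation).** A linear softmax model has labels $y\in\{0,\dots,C-1\}$, features $x\in\{0,1\}^K$, and
$$p(y|x)\propto e^{\xi_y(x)},\qquad \xi_y(x)=w_y^\top x+b_y. \tag{1}$$
We require all parameters to be at most $\log^2C$ in absolute value. The distribution of $x$ is arbitrary. The *excess log loss* of a predictor $q$ is $\mathbb E_x\,\mathrm{KL}\big(p(\cdot|x)\,\|\,q(\cdot|x)\big)$. The notation $\tilde O$ hides logarithmic factors.

**Learners.** An *$(N,T,Q,\varepsilon)$-learner* is a randomized RAM algorithm that receives $N$ independent examples and runs in time $T\ge N$. It leaves a data structure from which any score $\hat\xi_y(x)$ can be computed deterministically in time $Q\ge1$. For every model in Eq. 1 and every feature distribution, the predictor $q(y|x)\propto e^{\hat\xi_y(x)}$ must have excess log loss at most $\varepsilon$ with probability at least $9/10$. The bounds $N,T,Q$ are efficiently computable functions of $C$.

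The scores need not be linear, and the learner is not charged for normalizing them. For a predictor that returns all $C$ probabilities at once, $Q$ is the time for one such prediction.

**Hardness Assumption.** For $a,x\in\{0,1\}^d$, call $a$ a *partner* of $x$ if $a^\top x=0$.

> **Unbalanced Hitting Set hypothesis.** There is a constant $\gamma>0$ with the following property. Given a set $\mathcal A$ of $n$ vectors and a set $\mathcal X$ of at most $n^{1+\gamma}$ queries in $\{0,1\}^d$, no randomized algorithm decides whether every query has a partner in $\mathcal A$ in time $O(n^{2+\gamma-\eta}\operatorname{poly}(d))$, for any constant $\eta>0$.

The case $\gamma=0$ would be the moderate-dimension form of the Hitting Set conjecture (Abboud et al., 2016). We need some positive $\gamma$, however small. The case $\gamma=1$ follows from the randomized version of the $\forall\forall\exists$-OV hypothesis of Bringmann & Chaudhury (2019): take as queries the coordinatewise products of the two universally quantified vectors.

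### 2.2 Why Learning Reveals Adversarial Samples

**Overview.** Let label $0$ be a background class. Give every other class $y$ a vector $a_y$, and make $y$ plausible exactly on inputs that have $a_y$ as a partner. An input of this kind with label $0$ is an adversarial sample for $y$.

We keep the frequency of label $y$ fixed and vary the frequency of its adversarial samples. The positive examples then say nothing about the bias $b_y$. To estimate it, the learner has to respond to the number of adversarial samples among the background examples. The reduction has three steps:

1. Solve a small fraction of the queries by exhaustive search, and build training sets from them.
2. Insert unsolved queries as background examples. One that has a partner is distributed like a solved query with that partner.
3. Switch the inserted queries on and off, and detect which classes respond.

**Why the Sample Size Matters.** If the learner has $r$ times more data than necessary, it can reduce the influence of each example to about $1/r$. Detecting such an influence takes about $r^2$ runs. These runs screen $N$ queries against $C$ classes, which should not be possible in time much less than $NC$. This suggests $r^2T\gtrsim NC$ with $r\approx N\varepsilon/C$, which is our tradeoff.

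## 3 Recovering Adversarial Samples from a Learner

We now describe the procedure, which we call the *miner*. Fix $\delta\in(0,1]$ and an $(N,T,Q,\varepsilon)$-learner with $\varepsilon\le10^{-4}$. Put $c=C-1$ and $\omega=10^4\varepsilon$.

**Input.** The miner receives vectors $a_1,\dots,a_c\in\{0,1\}^d$ with $d<K$, and a list of queries $x_1,\dots,x_N$. For $y\ge1$, let $\mu_y$ be a distribution on queries whose only partner among these vectors is $a_y$. Let $\mu_0$ be a distribution on queries with no partner among them. The miner has access to $N+1$ independent *reference samples* from each $\mu_y$ with $y\ge1$.

In a *planted list*, an index $i$ and a class $y^*\ge1$ are uniform, $x_i\sim\mu_{y^*}$, and all other queries are independent draws from $\mu_0$. The miner's task is to find $(i,y^*)$.

**Model.** Append a zero coordinate to every query, and let $\bot=(0,\dots,0,1)$ be a dummy input. Pad all inputs with zeros to dimension $K$.

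Draw $\theta_1,\dots,\theta_c$ independently. With probability $1/3$ each, $\theta_y$ equals $1/2$, equals $2$, or is uniform on $[1/2,2]$. Given signs $s\in\{\pm1\}^N$, fill the slots $j=1,\dots,N$ of a training set independently:

- With probability $1/2$, the slot is a *switch*. It holds $(x_j,0)$ if $s_j=1$, and $(\bot,0)$ otherwise.
- For each $y\ge1$, with probability $\omega/(8c)$, it holds $(x,y)$ with $x\sim\mu_y$.
- For each $y\ge1$, with probability $\theta_y\omega/(8c)$, it holds $(x,0)$ with $x\sim\mu_y$.
- Otherwise it holds $(\bot,0)$.

Slot $j$ uses the $j$th reference sample of the required class. The last reference sample of class $y$ serves as a test input $z_y$. Run the learner and set
$$g_y(s)=\mathbf 1\{\hat\xi_0(z_y)>\hat\xi_y(z_y)\}.$$
All choices except $s$, including the learner's coins, are made once. Thus $g_y$ is a fixed function on $\{\pm1\}^N$. Write $\hat g_y(S)=\mathbb E_s[g_y(s)\prod_{j\in S}s_j]$ and $\hat g_y(i)=\hat g_y(\{i\})$.

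**Locating Influential Queries.** Let $r$ and $W$ be the smallest powers of two with $r\ge9\omega N/c$ and $W\ge C^{\delta/2}$.

1. Choose $\rho\in\{1,\frac12,\dots,\frac1r\}$, each with probability $\rho/2$. With the remaining probability, stop. Let $L=2^\ell=8Wr/\rho$.
2. Draw independent uniform $h_j\in\mathbb F_2^\ell$ and $\sigma_j\in\{\pm1\}$ for $j\le N$. Stop if more than $2N/L$ indices share one value of $h_j$.
3. For every $t\in\mathbb F_2^\ell$, run the learner with $s^{(t)}_j=\sigma_j(-1)^{\langle h_j,t\rangle}$.
4. For every $y$, use the fast Walsh–Hadamard transform to compute
$$\Gamma_y(h)=\frac1L\sum_t g_y(s^{(t)})(-1)^{\langle h,t\rangle},\qquad h\in\mathbb F_2^\ell.$$
5. Test whether $a_y^\top x_j=0$ for all pairs with $|\Gamma_y(h_j)|\ge\rho/2$. Report the pairs that pass.

**Technical Details.** We enforce the time limits $T$ and $Q$ on every input, setting $g_y=0$ if they are exceeded. Random choices use polylogarithmically many bits of precision, which changes the probabilities below by $C^{-\omega(1)}$.

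## 4 Theoretical Aspects

Theorem 1 bounds the running time of arbitrary learners. Theorem 2 treats black-box algorithms that see the test input before they start.

**Theorem 1.** *Assume the Unbalanced Hitting Set hypothesis. Fix $\delta\in(0,1]$, $\kappa\in(0,\delta/10]$ and $\alpha\ge0$. Let $K=\lceil C^\kappa\rceil$ and $\varepsilon=10^{-4}C^{-\alpha}$. Then there is no $(N,T,Q,\varepsilon)$-learner that satisfies, for all large $C$,*
$$N\,(T+CQ)\le C^{3-\delta}/\varepsilon^2. \tag{2}$$

*Proof.* Suppose that such a learner exists. Since $T\ge N$, Eq. 2 implies that $N$ is polynomial in $C$. We show in turn that a planted query has influence, that the miner finds it quickly, and that this refutes the hypothesis.

**Step 1: A planted query has influence.** We claim that, for a planted list and large $C$,
$$\mathbb E\,|\hat g_{y^*}(i)|\ge\frac{2c}{9\omega N}\ge\frac2r. \tag{3}$$

First consider the *null experiment*, in which all $x_j\sim\mu_0$ and $s$ is uniform. Given $\theta$, the slots are independent and identically distributed. On the support of $\mu_y$, the labels $0$ and $y$ have odds $\theta_y:1$. On all other inputs the label is $0$. Up to total variation $C^{-\omega(1)}$, this is the softmax model
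$$\xi_0(x)=0,\qquad \xi_y(x)=-\log\theta_y-(\log^2C)\,(a_y,1)^\top x.$$
So the learner reaches excess log loss $\varepsilon$ for this model with probability at least $9/10-o(1)$.

Call class $y$ *wrong* if $\theta_y=2$ and $g_y=0$, or if $\theta_y=1/2$ and $g_y=1$. In that case the predictor misorders two labels whose probabilities at $z_y$ are $2/3-o(1)$ and $1/3-o(1)$. Its total variation error at $z_y$ is at least $1/6-o(1)$. By Pinsker's inequality, its KL divergence there is at least $1/20$.

The feature distribution dominates $\frac{\omega}{8c}\sum_{y\ge1}\mu_y$. Hence the expected fraction of wrong classes is at most
$$\tfrac1{10}+160\,\varepsilon/\omega+o(1)=0.116+o(1).$$
Let $F_y(t)=\Pr(g_y=1\mid\theta_y=t)$ in the null experiment. Each endpoint has prior probability $1/3$, so
$$\frac1c\sum_{y}\big[F_y(2)-F_y(\tfrac12)\big]\ge1-0.348-o(1)\ge\frac12. \tag{4}$$

Increasing $\theta_y$ only moves probability, in each slot, from $(\bot,0)$ to $(x,0)$ with $x\sim\mu_y$. By the product rule,
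$$F_y'(t)=\frac{\omega}{8c}\sum_{j=1}^N\Delta_{y,j}(t).$$
Here $\Delta_{y,j}(t)$ is the change in $\Pr(g_y=1\mid\theta_y=t)$ when slot $j$ is forced to hold such a pair $(x,0)$ instead of $(\bot,0)$. By Eq. 4, the average $\bar\Delta$ of $\Delta_{y,j}(t)$ over uniform $y$, $j$ and $t\in[1/2,2]$ is at least $8c/(3\omega N)$.

Now take a planted list. With probability $1/6$, slot $i$ is a switch and $\theta_{y^*}$ comes from the uniform component. Given this event, and for uniform $s$, all other slots have their null distribution. The conditional mean of $\hat g_{y^*}(i)$ is therefore $\bar\Delta/2$. Thus $\mathbb E|\hat g_{y^*}(i)|\ge\bar\Delta/12$, which proves Eq. 3.

**Step 2: The miner beats exhaustive search.** We claim that the miner finds the planted pair with probability at least $1/(8r)$, and that its expected time on any input is at most $NC^{1-\delta/3}/r$.

Since $|\hat g_y(i)|\le1$, Eq. 3 gives $9\omega N/c\ge2$. Hence $N=\Omega(C)$ and $r=\Theta(N\varepsilon/C)$. Eq. 2 now yields
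$$r^2(T+CQ)=O(NC^{1-\delta}). \tag{5}$$
In particular $r^2=O(C^{1-\delta})$, so $N/L=\Omega(C^{\delta/2})$. By a Chernoff bound, the miner stops in its second step with probability $o(1)$.

Expanding $g_y$ in the Fourier basis gives
$$\Gamma_y(h)=\sum_{S:\ \sum_{j\in S}h_j=h}\hat g_y(S)\prod_{j\in S}\sigma_j.$$
For $S\ne\{i\}$, the equation $\sum_{j\in S}h_j=h_i$ holds with probability $1/L$. Orthogonality of the monomials in $\sigma$ and Parseval's identity then give
$$\mathbb E_{h,\sigma}\big(\Gamma_y(h_i)-\sigma_i\hat g_y(i)\big)^2\le1/L.$$
We have $4/(\rho^2L)=1/(2Wr\rho)=o(1)$. So, by Chebyshev's inequality, the planted pair is tested with probability at least $1/2$ whenever $|\hat g_{y^*}(i)|\ge\rho$.

Every $v\in[0,1]$ satisfies $v\le1/r+2\sum_\rho\rho\,\mathbf 1\{v\ge\rho\}$. With Eq. 3, the success probability is therefore at least
$$\frac14\sum_\rho\rho\,\Pr\big(|\hat g_{y^*}(i)|\ge\rho\big)\ge\frac1{8r}.$$

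For the running time, note that $\sum_h\Gamma_y(h)^2\le1$. Each class is thus tested against at most $(4/\rho^2)(2N/L)$ queries, which we list by grouping the indices by $h_j$. The expected time is
$$\tilde O(K)\sum_\rho\frac\rho2\Big[L(T+CQ)+\frac{8cN}{\rho^2L}\Big]=\tilde O(K)\Big[Wr(T+CQ)+\frac{CN}{Wr}\Big].$$
By Eq. 5 this is $\tilde O(K)\,NC^{1-\delta/2}/r$. The claim follows from $\kappa\le\delta/10$.

**Step 3: From planted lists to worst-case instances.** Take an instance $(\mathcal A,\mathcal X)$ and let $\gamma'=\min(\gamma,1)$. Set $C=\lceil n^\beta\rceil$, with a constant $\beta>0$ so small that $NC^2r\le n^{\gamma'/2}$. Let $\eta=\min(\beta\delta/15,\gamma'/20)$, and let $m$ be $n^{1+\gamma}$ rounded up to a multiple of $N$. We may assume $d<K$, since otherwise exhaustive search takes time $\operatorname{poly}(d)$.

The algorithm deletes a query only after verifying a partner, and it answers yes only if all queries are deleted. We enforce a time limit, so it suffices to analyze instances in which every query has a partner. Below, "with high probability" means with probability $1-n^{-\omega(1)}$.

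First test each query against $n^{1-\eta}\log^2n$ random vectors. With high probability, every remaining query has at most $n^\eta$ partners. Then proceed in rounds. Let $\mathcal U$ be the set of remaining queries, $\mu$ the uniform distribution on it, and $\pi(a)=\Pr_{x\sim\mu}(a^\top x=0)$.

A round begins by drawing $n\log^2n$ queries from $\mu$ and finding all their partners exhaustively. With high probability, the counts identify a set $\mathcal A'$ that contains every $a$ with $\pi(a)\ge1/(2n)$ and no $a$ with $\pi(a)<1/(8n)$. At least half of $\mathcal U$ has a partner in $\mathcal A'$.

If $|\mathcal A'|\le n^{1-\eta}$, test all of $\mathcal U$ against $\mathcal A'$. This halves $\mathcal U$, so it happens $O(\log n)$ times. Otherwise:

- Split $\mathcal A'$ at random into groups of size $c$, discarding the remainder.
- Draw $nN\log^2n$ reference queries from $\mu$ and find all their partners exhaustively.
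- Draw $m$ further queries from $\mu$ and split them into lists of length $N$.
- Run the miner on every combination of a list and a group that has enough reference samples.

For a given group, $\mu_y$ is $\mu$ conditioned on $a_y$ being the only partner in the group. Likewise $\mu_0$ is $\mu$ conditioned on there being none. Call the group *good* if each event that defines a $\mu_y$ with $y\ge1$ has probability at least $1/(16n)$, and a query has any partner in the group with probability at most $1/(2N)$.

Each group is good with probability $1-o(1)$. Indeed, given that $a$ is in the group, the queries that have both $a$ and a second member as partners have expected mass $O(\pi(a)\,cn^{2\eta-1})$. By Markov's inequality and a union bound, the first condition fails with probability $O(c^2n^{2\eta-1})$. The queries with any partner in the group have expected mass at most $cn^{2\eta-1}$. So the second condition fails with probability $O(Ncn^{2\eta-1})$.

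With high probability, a good group receives at least $N+1$ reference samples of each type. Given the counts, these samples are independent and have the required laws.

Fix a good group and a list. For each $(i,y)$, consider the event that $a_y$ is the only partner of $x_i$ in the group and that no other list entry has a partner there. These $Nc$ events are disjoint, and each has probability at least $1/(32n)$. Given such an event, the list is a planted list with planted pair $(i,y)$. By Step 2, the expected number of reported pairs is at least $(1-o(1))Nc/(256nr)$.

Summing over groups and lists gives $\Omega(mn^{-\eta}/r)$ reported pairs in expectation. Each query has at most $n^\eta$ partners. With high probability, it occurs at most $(m/|\mathcal U|)\log^2n$ times in the lists. So, for large $n$, a round deletes an expected fraction of at least $n^{-3\eta}/r$ of $\mathcal U$. After $rn^{4\eta}$ rounds, no query remains with probability $1-o(1)$.

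In one round, the calls to the miner take expected time $O(mnC^{-\delta/3}/r)$. The total expected time is therefore
$$\tilde O(d)\Big[mn^{1-\eta}+rn^{4\eta}(n^2N+m)+n^{4\eta}\,mn\,C^{-\delta/3}\Big]=\tilde O(d\,n^{2+\gamma-\eta}).$$
Stopping at a large constant multiple of this bound gives an algorithm that contradicts the hypothesis. ∎

**Black-Box Access.** The term $CQ$ appears in Eq. 2 because the miner asks for predictions on $c$ inputs. To study a single prediction, we count the pairs of an example and a label that an algorithm inspects.

Let an input consist of one block $x[y]\in\mathbb R^K$ per class, with scores $\xi_y(x)=w_y^\top x[y]$. The algorithm receives the $N$ training labels and the entire test input. A *probe* returns one block $x_i[y]$ of a training input. This suffices to compute the corresponding score and its gradient for any weights. Probes may be adaptive, and all other computation is free.

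**Theorem 2.** *Fix $\delta,\kappa\in(0,1)$. For every large even $C$, there is a distribution over softmax models of this form, each with its own feature distribution, such that:*

1. *$K\le C^\kappa$, and all weights and features are at most $C^\kappa$ in absolute value.*
2. *The expected Bayes error is $O(C^{-3})$.*
3. *Let $N,T\ge C$ and $NT\le C^{3-\delta}$. On a single test input, every algorithm with $N$ examples and $T$ probes has error probability at least $C^{-\kappa}$ and expected excess log loss at least $C^{-\kappa}$.*

*Proof.* Every example will have two candidate classes, and its label will be decided in one of $J$ stages. Information about a stage is available only if both candidates are well understood at all earlier stages. Set
$$K_0=\lceil C^{\kappa/2}\rceil,\quad J=\lceil8/\kappa\rceil+3,\quad \eta=\frac{\min(\kappa,\delta)}{20J^2},\quad\lambda=C^{-\eta},\quad\tau=\lambda^{2J+2},\quad k=\lceil20/\eta\rceil.$$

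Split the classes into a left and a right half. Give every class independent *keys* $\phi_{y,j}\sim\mathcal N(0,I_{K_0})$ for $j=2,\dots,J$.

We first define a proposal distribution. Draw a left class $u$, a right class $v$ and a sign $\zeta$ uniformly. The label is $u$ if $\zeta=1$ and $v$ otherwise. For $y\in\{u,v\}$, set
$$x[y]=(1,e_y,z_{y,2},\dots,z_{y,J}),$$
where $e_y\sim\mathcal N(0,1)$ and the $z_{y,j}$ are uniform unit vectors in $\mathbb R^{K_0}$, all independent. All other blocks are zero. Define
$$G_1=e_u+e_v,\qquad G_j=\phi_{u,j}^\top z_{u,j}+\phi_{v,j}^\top z_{v,j}\quad(j\ge2).$$

Next let
$$U(t)=\tfrac12\mathbf 1\{\lambda/2\le t\le2\},\qquad H(t)=2^{-k}\sum_{i=0}^k(-1)^i\binom ki\mathbf 1\{|t-i\lambda|\le\tau\},$$
$$\Phi_{J+1}=0,\qquad\Phi_j=U(\zeta G_j)+H(\zeta G_j)\,\Phi_{j+1}.$$
For large $C$, the intervals in $H$ are disjoint and $|H|\le1/2$. On the interval around zero, $H=2^{-k}$ and $U=0$. On all the others, $U=1/2$. Hence $\Phi_j\in[0,1]$. Given the keys, examples are independent, with density proportional to
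$$\Psi=C^{-5}+\Phi_1 \tag{6}$$
with respect to the proposal.

Appendix A.1 shows that the whole experiment is within total variation $O(C^{-3})$ of one generated by softmax models with properties 1 and 2.

Call the test example *deep* if $|G_j|\le\tau$ for all $j<J$. Under the proposal, averaged over the keys, the $G_j$ are independent $\mathcal N(0,2)$ variables. We always have $\Psi\le2$, and $\Psi$ is at least a positive constant on deep examples with $\zeta G_J\in[1,2]$. Therefore
$$\Pr(\text{deep})=\Omega(\tau^{J-1})\ge C^{-\min(\kappa,\delta)/10}.$$

Appendix A.2 shows that, outside a set of transcripts of probability $O(C^{-\delta/4})$, the two labels of a deep test example have posterior probability $1/2\pm o(1)$. So the algorithm errs with probability at least
$$\big(\tfrac12-o(1)\big)\big[\Pr(\text{deep})-O(C^{-\delta/4})\big]-O(C^{-3})\ge C^{-\kappa/2}.$$

For the log loss, apply this bound to the most probable label under the prediction. Except with probability $O(C^{-3})$, the true conditional distribution gives one label probability at least $0.99$. A prediction that ranks another label first has KL divergence at least $0.4$, by Pinsker's inequality. ∎

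## 5 Results

We now apply the bounds to concrete kinds of methods. Since $\kappa$ can be arbitrarily small, factors polynomial in $K$ and $\log C$ do not affect the conclusions. Statements that use Theorem 1 assume its hypothesis and concern worst-case guarantees.

**Sample-Efficient Methods.** Suppose that $N=\tilde O(C\operatorname{poly}(K)/\varepsilon)$. For every fixed $\delta>0$, Theorem 1 rules out that
$$T\le NC^{1-\delta}\qquad\text{and}\qquad Q\le NC^{-\delta}$$
both hold. Training essentially has to pay for every pair of an example and a class, unless each prediction costs about as much as a pass over the data.

Full softmax training matches this bound. Approximate maximum likelihood attains the stated sample size (Wong & Shen, 1995), and variance-reduced gradient descent reaches the required precision in $\tilde O(\operatorname{poly}(K))$ passes (Xiao & Zhang, 2014).

**Unlimited Data.** Since $T\ge N$, no learner achieves $T+CQ\le C^{3/2-\delta}/\varepsilon$, however much data is available. If $Q$ is bounded by a fixed polynomial in $C$, then the term $CQ$ is negligible for a large enough $\alpha$. The bound then applies to training time alone. This covers ensembles, deep networks and predictors that retrieve from stored examples, as long as they meet that limit on prediction time.

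**Adversarial Negative Sampling.** The corrected scores of Bamler & Mandt (2020) can be evaluated in time $O(K\log C)$. No choice of tree, optimizer or schedule for refitting the tree can thus guarantee total time $C^{3/2-\delta}/\varepsilon$. With a near-minimal training set, none can guarantee time $C^{2-\delta}/\varepsilon$. The same holds for every auxiliary model whose likelihood is similarly cheap to evaluate.

**Tightness in the Black-Box Model.** Theorem 2 rules out a guarantee of $N+T\le C^{3/2-\delta}\operatorname{poly}(K,B,1/\varepsilon)$, where $B$ bounds the weights and features. Its exponents are optimal for the following family of problems. Each input has exactly two nonzero blocks, the candidate with the larger score is the label, and all label frequencies are $O(1/C)$. Our hard instances have these properties outside an event of probability $O(C^{-3})$.

To see this, put the two test candidates in a set $S$, and add every other class independently with probability $p\in[1/C,1]$. For each example with a label in $S$, probe all blocks in $S$. This takes $O(p^2NC)$ probes in expectation. Fit weights that are consistent with the examples whose candidates both lie in $S$.

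For fixed $S$, the VC bound for halfspaces in dimension $|S|K$ applies (Blumer et al., 1989). A new example has both candidates in $S$ and is misclassified with probability $O(|S|K\log N/N)$. Average this over a set $S$ that contains each class with probability $p$, and condition on the event, of probability $p^2$, that $S$ contains the test candidates. The error is $O(CK\log N/(pN))$.

So, whenever $N\le C^2$ exceeds a sufficiently large multiple of $CK\log N/\varepsilon$, error $\varepsilon$ is achievable with an expected number of probes $T$ such that
$$NT=O\big(C^3K^2\log^2N/\varepsilon^2\big).$$

## 6 Related Work

**Fast Softmax Approximations.** Hierarchical softmax (Morin & Bengio, 2005), learned label trees (Choromanska & Langford, 2015) and input-dependent samplers (Blanc & Rendle, 2018; Bamler & Mandt, 2020) reduce the cost of a single step. Our results concern the total cost of reaching a given test loss. They do not conflict with speedups on favorable data.

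**Fine-Grained Lower Bounds.** Backurs et al. (2017) proved conditional lower bounds for high-precision empirical risk minimization and for gradient computation. We instead allow constant excess loss and arbitrary predictors. Rohatgi (2019) reduced Hitting Set to finding partners for many queries. Step 3 borrows from his argument both the removal of high-degree queries by sampling and the repeated deletion of solved queries.

**Hardness of Improper Learning.** Lower bounds for arbitrary predictors usually rest on cryptographic or average-case assumptions (Kearns & Valiant, 1994; Daniely et al., 2014). Applebaum et al. (2008) identified barriers to deriving them from NP-hardness. Closest in spirit to Theorem 1, Blanc et al. (2025) obtained sample–time tradeoffs from worst-case hardness of NP for specially constructed concept classes. Our result concerns the polynomial cost of a standard convex model.

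Step 1 adapts the idea behind fingerprinting and tracing attacks, that an accurate estimator must correlate with its data (Bun et al., 2014; Dwork et al., 2015). Step 2 uses Fourier hashing in the style of Goldreich & Levin (1989) and Charikar et al. (2002). Our contribution is to combine these ideas into a faster algorithm for a worst-case search problem.

**Black-Box Lower Bounds.** Clarkson et al. (2012) and Cesa-Bianchi et al. (2015) bounded the number of feature or kernel evaluations needed for learning. Hiding a direction by cancelling Gaussian moments or low frequencies is familiar from Diakonikolas et al. (2017) and Bruna et al. (2021). Theorem 2 nests such cancellations so that one prediction depends on polynomially many classes.

## 7 Conclusions

We proved two sample–time tradeoffs for softmax learning that leave the predictor unrestricted in form and size. Under the Unbalanced Hitting Set hypothesis, full softmax training has an essentially optimal dependence on $C$ among sample-efficient methods whose predictions are polynomially cheaper than a pass over the data. With black-box access, even one prediction obeys the same tradeoff unconditionally.

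Both results are worst-case statements, and two gaps remain. We do not know whether Theorem 1 follows from the balanced Hitting Set conjecture or from the Strong Exponential Time Hypothesis. We also do not know whether its exponent $3/2$ for unlimited data can be raised to $2$.

## Appendix

### A.1 Details of the Proof of Theorem 2: The Model

Throughout the appendix, $C$ is large and constants may depend on $\delta$ and $\kappa$. The assumptions give $N,T\le C^{2-\delta}$. We call the candidate that carries the label the *winner*, and the other one the *loser*.

**Smoothing.** The convolution of $H$ with a Gaussian density is $2^{-k}$ times the integral, over an interval of length $2\tau$, of a $k$th finite difference of that density with step $\lambda$. For variance at least $1/2$, its absolute value is therefore $O(\tau\lambda^k)\le C^{-20}$ everywhere.

Write $U_i=U(\zeta G_i)$ and $H_i=H(\zeta G_i)$. For every $j$,
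$$\Psi=C^{-5}+\sum_{i\le j}U_i\prod_{l<i}H_l+\Phi_{j+1}\prod_{l\le j}H_l.$$
Only the last term depends on $G_{j+1},\dots,G_J$. Since $\Psi\ge C^{-5}$, we obtain:

> **(S)** Average $\Psi$ over an independent Gaussian summand of $G_j$ with variance at least $1/2$. Up to a factor $1\pm O(C^{-15})$, the result is a positive function that does not depend on $G_{j+1},\dots,G_J$.

Apply (S) with $j=1$ to the loser's variable $e_y$. Given the keys, the candidates, $\zeta$ and the winner's block, the mean of $\Psi$ depends only on $\zeta$ and the winner's $e_y$, up to a factor $1\pm O(C^{-15})$. Up to the same factor, it follows that:

- the normalizing constant in Eq. 6 is independent of the keys, and it is $\Theta(1)$;
- the pair of candidates is uniform given the keys;
- the loser is uniform on its half given the keys, the winner and the winner's block.

**Softmax Representation.** Outside an event of probability $C^{-\omega(1)}$, all key entries, all $e_y$ and all $\phi_{y,j}^\top z_{y,j}$ are at most $\log C$ in absolute value. Assume this, and suppose that $\Phi_1>0$. Then there is a first index $j$ with $|G_j|>\tau$, and it satisfies $\zeta G_j\ge\lambda/2$. Hence
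$$\zeta\sum_{i=1}^J\lambda^{2i}G_i\ \ge\ \tfrac12\lambda^{2j+1}-J\tau-4\lambda^{2j+2}\log C\ \ge\ \tfrac14\lambda^{2J+1}.$$

Put $\Lambda=40\lambda^{-2J-1}\log C$ and
$$w_y=\Lambda\,\big(2\log C,\ \pm\lambda^2,\ \pm\lambda^4\phi_{y,2},\ \dots,\ \pm\lambda^{2J}\phi_{y,J}\big),$$
with plus signs for left classes and minus signs for right classes. The winner's score then exceeds every other score by at least $10\log C$.

The event $\Phi_1=0$ has probability $O(C^{-5})$. So redrawing a label from this softmax changes it with probability $O(C^{-5})$. Redraw all $N+1$ labels, condition the keys on having entries at most $\log C$, and condition the feature distribution on $|e_y|\le\log C$. This changes the experiment by $O(C^{-3})$ in total variation and gives properties 1 and 2.

### A.2 Details of the Proof of Theorem 2: The Posterior

We work with the distribution in Eq. 6 and fix the algorithm's coins. We give it the winner's block of every training example for free. A training example is *open* once the loser's block has been probed. Open examples form the edges of a multigraph on the classes.

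**Regular Transcripts.** Let $s_0=C^{\delta/4}T/C\le C$ and $D=\lceil6/\delta\rceil$. Call a transcript *regular* if:

(a) at most $s_0$ examples are open;

(b) every set of $s\le s_0$ classes spans at most $Ds$ open examples;

(c) any two distinct unit vectors in the open examples and the test input have inner product at most $(\log C)/\sqrt{K_0}$ in absolute value.

A transcript is regular with probability $1-O(C^{-\delta/4})$, as we now check.

For (a), a probe opens an example with probability at most $5/C$ if that example has had fewer than $C/4$ probes so far. At most $4T/C$ examples receive $C/4$ probes or more. So the expected number of open examples is at most $9T/C$, and Markov's inequality applies.

For (b), count all training examples, open or not. Given the keys, each lies in a fixed set of $s$ classes independently, with probability at most $2s^2/C^2$. At least $Ds$ of them do so with probability at most
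$$(6Ns/C^2)^{Ds}\le(6C^{-3\delta/4})^{Ds}\le C^{-3s}.$$
Take a union bound over $s$ and over the at most $C^s$ sets.

Finally, (c) follows from concentration on the sphere, because the density of an example with respect to the proposal is $O(1)$.

**Peeling the Graph.** Fix a regular transcript and let $\mathcal E_2$ be the set of open examples. Call a class *light at stage $j$* if it belongs to at most $M=K_0^{1/3}$ examples of $\mathcal E_j$. Let $\mathcal E_{j+1}$ consist of the examples in $\mathcal E_j$ that have no light candidate.

At most $2|\mathcal E_j|/M\le s_0$ classes are not light. By (b),
$$|\mathcal E_{j+1}|\le2D|\mathcal E_j|/M\le C^{-\kappa/7}|\mathcal E_j|.$$
Since $|\mathcal E_2|\le C$ and $J-2>8/\kappa$, the set $\mathcal E_J$ is empty.

**Integrating Out the Keys.** Let $Z_\zeta$ be the joint density of the transcript and the event that the test example is deep with sign $\zeta$. The transcript determines which probes were made, so its likelihood given the keys is a product over examples. By Appendix A.1, the normalizing constants and the factors of unopened examples are independent of the keys, up to a total factor $1\pm o(1)$. Thus
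$$Z_\zeta=(1\pm o(1))\,Z\ \mathbb E_\phi\Big[\prod_{e\in\mathcal E_2}\Psi_e\ \prod_{j<J}\mathbf 1\{|G_j^*|\le\tau\}\ V(\zeta G_J^*)\Big]. \tag{A1}$$
Here $Z$ does not depend on $\zeta$, stars refer to the test input, $V=C^{-5}+2^{-k(J-1)}U$, and the expectation is over the Gaussian prior on the keys.

We process the stages $j=2,\dots,J-1$ in order. Before stage $j$, the only training factors that depend on keys of stage $j$ or later are the unchanged factors $\Psi_e$ with $e\in\mathcal E_j$.

Let $y$ be light at stage $j$. Its key $\phi_{y,j}$ enters the integrand only through its inner products with at most $M+1$ unit vectors, counting the test input. By (c), their Gram matrix $\Sigma$ satisfies $\Sigma\succeq I/2$. So these inner products can be written as a draw from $\mathcal N(0,\Sigma-I/2)$ plus independent $\mathcal N(0,1/2)$ variables, one per example.

Every $e\in\mathcal E_j\setminus\mathcal E_{j+1}$ has a light candidate. Its variable $G_j$ therefore contains a Gaussian summand that occurs in no other factor. Integrate out that summand. By (S), the factor of $e$ may then be replaced, at relative error $O(C^{-15})$, by a positive function that does not involve later keys. This restores the invariant for stage $j+1$.

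Each open example is replaced once and all factors are nonnegative, so the total relative error is $o(1)$. Since $\mathcal E_J$ is empty, the keys of stage $J$ finally occur in Eq. A1 only through $V(\zeta G_J^*)$. The variable $G_J^*$ is symmetric and independent of all the other factors. Hence $Z_{+1}=(1\pm o(1))Z_{-1}$, uniformly over regular transcripts. This is the statement used in Section 4. ∎
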